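# A short proof of the accuracy of covering approximations for nonlinear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Evtushenko, Posypkin, Rybak and Turkin proved that a nonuniform coverage of accuracy $\delta$ gives inner and outer $\delta$-approximations of a regular solution set of continuous inequalities on a box. We derive their theorem from the definitions in one paragraph, using only the intermediate value theorem. The argument makes no use of the shape of the cells. It also covers the two variants of the theorem, for extrema computed with a guaranteed error and for Lipschitz bounds, which previously had separate proofs.

**Keywords** Nonlinear inequalities · Nonuniform covering · Inner and outer approximations · Lipschitz bounds

## 1 Introduction

Consider continuous functions $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$, and denote by $X$ the set of points that satisfy

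$$
\begin{cases} g_j(x)\le 0, & j=1,\dots,m,\\ a_i\le x_i\le b_i, & i=1,\dots,n.\end{cases}\tag{1}
$$

Such sets are commonly approximated by subdivision. The SIVIA algorithm of Jaulin and Walter [4,5] uses interval arithmetic to enclose them between two unions of boxes. A convergent outer approximation of the same kind is used in [8] to build relaxations of nonlinear programs. Paper [1] treats level sets and measures the error in function values. Approximation of closed sets by sampling is surveyed in [6].

Our starting point is the paper of Evtushenko, Posypkin, Rybak and Turkin [2]; see also [3]. Its main result, Theorem 1, says that the inner and outer approximations of a regular set $X$ differ from $X$ only within distance $\delta$ of its boundary. The proof in [2], the simplest earlier one known to us, locates a boundary point inside each undecided box. It passes through four auxiliary statements (Propositions 1, 2, 4 and Corollary 1). Four more (Proposition 6, Lemma 1 and Corollaries 2, 3) lead to the versions for inexact tests, Theorems 3 and 4.

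Our aim is to replace these three chains by one direct argument. We start from a point far from the boundary and observe that the ball around it cannot contain an undecided cell. No point has to be located inside a cell, so neither the convexity of the cells nor the three cases of [2, Proposition 6] are needed.

The underlying principle is classical and familiar from the theory of Jordan content: a connected set that avoids the boundary of $X$ lies on one side of it. The proof in [2] is elementary and also rests on the intermediate value theorem. For exact tests on boxes, our argument is a shorter, contrapositive relative of that proof. The larger saving is that the same lines prove all three accuracy theorems.

Section 2 contains the complete proof of the main theorem. Section 3 is a supplement on the construction of a coverage and its cost. Sections 4 and 5 specialize the result to the two inexact tests. Section 6 gives examples, and Sect. 7 sums up.

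## 2 Outline and proof of the main result

Let $P=\prod_{i=1}^n[a_i,b_i]$ and $\phi=\max_j g_j$. Then $\phi$ is continuous and $X=\{x\in P:\phi(x)\le0\}$. We write $d(A)$ for the Euclidean diameter of $A$, $B(x,\delta)$ for the closed ball, and $B(A,\delta)=\bigcup_{a\in A}B(a,\delta)$.

We use the intermediate value theorem in the following form: *a continuous real function maps a convex set onto an interval* ([7, Theorem 4.23], applied on segments).

**Definition 1** Let $\delta>0$ and $\varepsilon\ge0$. A *coverage* of accuracy $\delta$ and tolerance $\varepsilon$ is a finite family of nonempty compact sets $P_i$, called *cells*, whose union is $P$. Each cell is assigned one of three types and satisfies the corresponding condition:

$$\text{inner:}\qquad \max_{P_i}\phi<0,\tag{2}$$

$$\text{exterior:}\qquad \min_{P_i}\phi>0,\tag{3}$$

$$\text{boundary:}\qquad \max_{P_i}\phi\ge-\varepsilon,\quad \min_{P_i}\phi\le\varepsilon,\quad d(P_i)\le\delta.\tag{4}$$

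The unions of the inner cells and of the boundary cells are denoted by $Q_I$ and $Q_B$.

For $\varepsilon=0$, condition (4) says that (2) and (3) both fail and $d(P_i)\le\delta$. Hence the coverages of [2, Sect. 2] are exactly the coverages by boxes with tolerance $0$.

**Theorem 1** *Take a coverage of accuracy $\delta$ and tolerance $\varepsilon$. Let $S\subseteq\mathbb R^n$ contain every $x\in P$ with $|\phi(x)|\le\varepsilon$. Then*

$$X\setminus B(S,\delta)\subseteq Q_I\subseteq X\subseteq Q_I\cup Q_B\subseteq X\cup B(S,\delta).\tag{5}$$

*Proof* The cells cover $P$, inner cells lie in $X$, and exterior cells miss $X$. This gives the two middle inclusions. The first and last follow from them once we show that $Q_B\subseteq B(S,\delta)$. Let $x\in P\setminus B(S,\delta)$. The convex set $K=P\cap B(x,\delta)$ misses $S$, so $\phi(K)$ is an interval that misses $[-\varepsilon,\varepsilon]$. Thus $\phi<-\varepsilon$ throughout $K$ or $\phi>\varepsilon$ throughout $K$, and by (4) no boundary cell lies in $K$. But every cell of diameter at most $\delta$ that contains $x$ lies in $K$. Hence $x\notin Q_B$. □

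**Definition 2** ([2]) The set $X$ is *regular* if its boundary $\partial X$ coincides with the zero set of $\phi$. Put $X^{-\delta}=X\setminus B(\partial X,\delta)$ and $X^{+\delta}=X\cup B(\partial X,\delta)$.

The case $\varepsilon=0$, $S=\partial X$ of Theorem 1 is the main theorem of [2].

**Corollary 1** ([2, Theorem 1]) *If $X$ is regular, then every coverage of accuracy $\delta$ and tolerance $0$ satisfies*

$$X^{-\delta}\subseteq Q_I\subseteq X\subseteq Q_I\cup Q_B\subseteq X^{+\delta}.\tag{6}$$

Only half of regularity is used, namely that the zeros of $\phi$ in $P$ belong to $\partial X$. Under this weaker assumption (6) also holds when a face of $P$ cuts through the region $\phi<0$.

## 3 An algorithm for constructing a coverage

The accuracy statements do not depend on this section. The covering algorithm of [2] starts from $P$ and tests each box by (2) and (3). A box that passes a test receives the corresponding type. A box that fails both is halved across a longest edge if its diameter is at least $\delta$, and otherwise becomes a boundary cell.

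We test the boxes of diameter less than $\delta$ as well. The pseudocode in [2] leaves them untested, but the test is needed to guarantee (4).

The case $r=1$ of the next estimate is [2, Proposition 5].

**Proposition 1** *Suppose that a box $C'$ arises from a box $C$ by $r$ successive bisections of a longest edge, where $1\le r\le n$. Then*

$$d(C')^2\le\Bigl(1-\frac{3r}{4n}\Bigr)d(C)^2 .$$

*Proof* Let $\ell_1\ge\dots\ge\ell_n$ be the edge lengths of $C$. Before the $s$-th cut, at least one of the first $s$ edges is intact. That cut therefore halves an edge of length at least $\ell_s$ and lowers the squared diameter by at least $\frac34\ell_s^2$. It remains to note that $\ell_1^2+\dots+\ell_r^2\ge\frac rn d(C)^2$. □

Let $T$ be the number of tested boxes of diameter at least $\delta$. This is the total number of iterations of the inner loop in [2, Algorithm 1].

**Theorem 2** *Let $0<\delta\le d=d(P)$ and $\beta=-2/\log_2\bigl(1-\frac3{4n}\bigr)$. The algorithm terminates, and*

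$$T<\min\bigl\{2(d/\delta)^{\beta},\ (2d/\delta)^n\bigr\}.\tag{7}$$

*Proof* Suppose that a box of diameter at least $\delta$ is reached after $h$ bisections. Repeated use of Proposition 1 with $r=1$ gives $\delta\le2^{-h/\beta}d$, and with $r=n$ it gives $\delta\le2^{-\lfloor h/n\rfloor}d$. Since $h+1\le n(\lfloor h/n\rfloor+1)$, the number $2^{h+1}$ is at most the right side of (7). So the depth is bounded, and for the largest such $h$ we have $T\le1+2+\dots+2^h<2^{h+1}$. □

The first bound is that of [2, Theorem 2] multiplied by $2$, because the argument there counts a single level of boxes. Some correction is necessary. If $P$ is a cube that fails both tests and $\delta=2^{-1/\beta}d$, then $T=3$, whereas $(d/\delta)^\beta=2$. Bounds of order $(d/\delta)^n$, like the second one, are known for SIVIA [4,5].

## 4 Accuracy with extrema found by global optimization

As in [2], put

$$\partial_\varepsilon X=\{x\in\mathbb R^n:|\phi(x)|\le\varepsilon\},$$

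$$X_\varepsilon^{-\delta}=X\setminus B(\partial_\varepsilon X,\delta),\qquad X_\varepsilon^{+\delta}=X\cup B(\partial_\varepsilon X,\delta).$$

Suppose that for each box $P_i$ an optimizer returns points $p_i,q_i\in P_i$ with

$$\phi(p_i)\ge\max_{P_i}\phi-\varepsilon,\qquad \phi(q_i)\le\min_{P_i}\phi+\varepsilon.\tag{8}$$

The box is declared inner if $\phi(p_i)<-\varepsilon$ and exterior if $\phi(q_i)>\varepsilon$. It is declared a boundary box if both tests fail and $d(P_i)\le\delta$.

**Theorem 3** ([2, Theorem 3], without regularity) *If $P$ is a finite union of boxes classified by these rules, then*

$$X_\varepsilon^{-\delta}\subseteq Q_I\subseteq X\subseteq Q_I\cup Q_B\subseteq X_\varepsilon^{+\delta}.\tag{9}$$

*Proof* By (8), inner and exterior boxes satisfy (2) and (3). A boundary box has $\phi(p_i)\ge-\varepsilon$ and $\phi(q_i)\le\varepsilon$, so it satisfies (4). Apply Theorem 1 with $S=\partial_\varepsilon X$. □

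## 5 Accuracy with Lipschitz bounds

Now let $\phi$ be $L$-Lipschitz on $P$. Denote the center of a box $P_i$ by $c_i$, and put $\rho_i=L\,d(P_i)/2$. The box is declared inner if $\phi(c_i)<-\rho_i$ and exterior if $\phi(c_i)>\rho_i$. It is declared a boundary box if both tests fail and $d(P_i)\le\delta$.

**Theorem 4** ([2, Theorem 4]) *If $\phi$ is $L$-Lipschitz on $P$ and $P$ is a finite union of boxes classified by these rules, then (9) holds with $\varepsilon=L\delta/2$.*

*Proof* Since $|\phi-\phi(c_i)|\le\rho_i$ on $P_i$, inner and exterior boxes satisfy (2) and (3). A boundary box has $|\phi(c_i)|\le\rho_i\le\varepsilon$, so it satisfies (4). Apply Theorem 1 with $S=\partial_\varepsilon X$. □

## 6 Examples

The examples show which ingredients of the earlier proof can be dropped and which must stay. In all of them $n=m=1$ and $\varepsilon=0$.

### 6.1 Example 1

A boundary cell need not meet $\partial X$. Let $P=[-2,2]$, $\phi(x)=|x|-1$ and $\delta=1/2$. Cover $P$ by eight intervals of length $1/2$, and add the cell $\{3/4,\,5/4\}$. This cell satisfies (4) and misses $\partial X=\{-1,1\}$. Thus the central step of the earlier proof, [2, Proposition 4], fails for general cells, while the proof in Sect. 2 applies unchanged.

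### 6.2 Example 2

The condition on the zeros of $\phi$ cannot be removed from (6). Let $P=[-2,2]$ and $\phi(x)=x^2(x^2-1)$, so that $X=[-1,1]$. For $\delta<1$ the point $0$ lies in $X^{-\delta}$. It lies in no inner cell, since $\phi(0)=0$, so (6) fails. Theorem 1 still applies with $S=\{-1,0,1\}$.

### 6.3 Example 3

Corollary 1 in turn implies the intermediate value theorem. Suppose that $f$ is continuous on $[0,1]$, has no zero, and satisfies $f(0)<0<f(1)$. Take $P=[-1,1]$, $\delta=2$ and $\phi(x)=f(\min\{|x|,1\})$.

Then $X=\{x\in\mathbb R:\phi(x)\le0\}=\{x\in\mathbb R:\phi(x)<0\}$ is both closed and open. Its boundary and the zero set of $\phi$ are both empty, so $X$ is regular. The single boundary box $P$ forms a coverage. Now (6) gives $X=X^{-\delta}\subseteq Q_I=\emptyset$, which contradicts $0\in X$.

So the one theorem quoted in Sect. 2 is no stronger than the result it is used to prove.

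## 7 Conclusions

The three accuracy theorems of [2] follow from a single application of the intermediate value theorem to a ball intersected with $P$. The cells may be arbitrary nonempty compact sets, and regularity serves only to replace the zero set of $\phi$ by $\partial X$. To obtain the guarantee (5) for another bounding technique, it is enough to check conditions (2)–(4).
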